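# Overfitting in Robust Control of Markov Decision Processes with Estimated Transition Matrices

Claude

*Autonomous unpublished manuscript*

Robust dynamic programming returns a policy together with a number that is meant to bound its true cost. The bound holds if every uncertainty set contains the true transition probabilities. We ask whether containment is needed, or whether the sets need only be large enough in each fixed direction.

The answer depends on the horizon. In the discounted infinite-horizon problem, the weaker property suffices. In the finite-horizon problem, the recursion can search its own uncertainty sets for a direction in which they miss the truth. For every uncertainty model, we construct a problem of polynomial size in which the bound fails whenever one set misses its row by more than an exponentially small distance.

For likelihood models with $n$ states, $m$ actions, and confidence $1-\alpha$, the discounted problem requires a log-likelihood radius of only $\log(nm/\alpha)$. The finite-horizon problem requires a radius of order $n$ once the horizon $N$ reaches $\sqrt n$. If an error $\epsilon\in[2^{-N},N^{-4}]$ is tolerated, the required radius has order $\min\{n,N\log(1/\epsilon)\}$, up to an additive logarithmic term.

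*Subject classifications:* dynamic programming: Markov, finite state; programming: robustness; statistics: estimation.

## Notation

The probability simplex in $\mathbf R^n$ is $\Delta_n$, its vertices are $e_j$, and $\mathbf 1$ is the all-ones vector. Vector inequalities are componentwise. We write $\sigma_{\mathcal P}(g)=\max\{q^Tg:q\in\mathcal P\}$, $D(f\|q)=\sum_jf_j\log(f_j/q_j)$, and $z^+=\max\{z,0\}$. The indicator of a statement $E$ is $[E]$.

## 1. Introduction

Nilim and El Ghaoui (2005) estimate a time-invariant Markov decision process (MDP), surround each row of each transition matrix with an uncertainty set, and use these same sets at every stage of a robust recursion; see also Iyengar (2005). Their sets are confidence regions, so the robust value is an upper confidence bound on the true cost of the robust policy. The guarantees of Wiesemann et al. (2013) and Ramani (2026) rest on the same reasoning.

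Confidence regions in high dimension are large. In one-stage problems, much smaller sets often give valid bounds, because only a few directions matter (Gupta 2019, Lam 2019, Duchi et al. 2021). Petrik and Russel (2019) pursue this idea for Bayesian MDPs. Li et al. (2024) show that penalties with a logarithmic confidence parameter suffice in discounted problems, and in finite-horizon problems with separate data for each stage.

The finite-horizon recursion evaluates each set in only $N$ directions. It is therefore natural to expect that a correction of order $\log N$ would allow small sets there as well. We show that this is false. To our knowledge, no earlier result shows that confidence regions are necessary for this recursion, or separates the two horizons in this respect.

Our constructions borrow several ideas. That adaptive queries can reconstruct a sample and then overfit it is central to adaptive data analysis (Hardt and Ullman 2014, Dwork et al. 2015). Balaji et al. (2019) show that value iteration can simulate general computations, with offsets replacing subtraction. Repeated folding of a real number is a standard device for neural networks (Telgarsky 2016). The new difficulty is that every answer in a robust recursion carries a safety margin, which normally passes into the final bound and offsets the overfitting. We show that the recursion can keep the information in an answer while discarding its margin.

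## 2. Problem Setup

### 2.1. Uncertainty Sets

There are $n$ states, each with at most $m$ actions. The true next-state distribution, or *row*, for state $i$ and action $a$ is $p_i^a$. It does not depend on time. From each row we observe a fixed, finite number of independent transitions, and the samples of different rows are independent. The uncertainty set $\mathcal P_i^a\subseteq\Delta_n$ is a nonempty compact convex set determined by the sample of its row. A row is *known* if $\mathcal P_i^a=\{p_i^a\}$. We drop the indices when discussing a single row.

We say that $\mathcal P$ has *coverage* at level $\delta$ if $\mathbf{Prob}\{p\notin\mathcal P\}\le\delta$. It has *directional coverage* at level $\delta$ if

$$\mathbf{Prob}\{\sigma_{\mathcal P}(g)<p^Tg\}\le\delta\quad\text{for every fixed }g\in\mathbf R^n.\tag{1}$$

Our main example is the likelihood model. Let $f$ be the empirical distribution of $M$ observations, and let $\mathcal S$ be a declared support containing the support of $p$. The likelihood set of *radius* $\rho>0$ is

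$$\mathcal P=\{q\in\Delta_n:\ q\text{ is supported on }\mathcal S,\ MD(f\|q)\le\rho\}.\tag{2}$$

It is *unrestricted* if $\mathcal S$ is the whole state space. In the notation of Nilim and El Ghaoui, $\rho=M(\beta_{\max}-\beta)$.

### 2.2. Certificates

With stage costs $c_t(i,a)$ and terminal cost $v_N=c_N$, the robust recursion is

$$v_t(i)=\min_a\big(c_t(i,a)+\sigma_{\mathcal P_i^a}(v_{t+1})\big),\qquad 0\le t<N.\tag{3}$$

A *robust policy* is any selection of minimizers in (3). Let $w_t$ be its expected cost-to-go under the true rows. The *shortfall* at the initial state $i_0$ is $w_0(i_0)-v_0(i_0)$, and the *certificate fails* if the shortfall is positive. All our results hold for every robust policy, however ties are broken.

Backward induction shows that $w_0\le v_0+\epsilon\mathbf 1$ whenever

$$\sigma_{\mathcal P_i^a}(v_{t+1})\ge(p_i^a)^Tv_{t+1}-\epsilon/N\quad\text{for all }i,a,t.\tag{4}$$

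In particular, the certificate holds if every set contains its row. For a policy fixed in advance, directional coverage is enough: applying (1) to the nonrandom vectors $w_{t+1}$ shows that its worst-case cost bounds its true cost with probability at least $1-nN\delta$.

Adding a constant to all stage costs changes neither the robust policies nor the shortfall. We may therefore use negative costs in our constructions.

### 2.3. Main Results and Outline

Section 3 shows that coverage is necessary in the finite-horizon problem, for every uncertainty model (Theorem 1). Section 4 shows that directional coverage is sufficient in the discounted problem (Theorem 2).

Section 5 treats likelihood models. There we give a small MDP whose certificate fails *if and only if* one row lies outside its likelihood set (Theorem 3), and we determine how the required radius depends on the horizon (Theorem 4). Section 6 gives a numerical example, and §7 concludes.

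## 3. Finite-Horizon Problem

### 3.1. Probes and Comparators

Fix $\kappa\in(0,1)$. A *probe* with base $b$ and target $x$ is an action whose true row is $e_b$ and whose uncertainty set is the segment from $e_b$ to $(1-\kappa)e_b+\kappa e_x$. Its support function is

$$\sigma(v)=v(b)+\kappa\,(v(x)-v(b))^+.\tag{5}$$

This is exactly the likelihood set of a deterministic row with declared support $\{b,x\}$, with $\kappa=1-e^{-\rho/M}$. It describes a transition that is considered possible but never occurs. The set of a probe always contains the true row.

Call a state *exact* at stage $t$ if $v_t$ and $w_t$ agree there for every robust policy. A *comparator* is a state with two actions: a probe at zero cost, and a known move to the base of that probe at cost $h>0$.

**Lemma 1.** *Suppose that the base $b$ of a comparator is exact at stage $t+1$, and that $z=v_{t+1}(x)-v_{t+1}(b)$ satisfies $z\le0$ or $z>h/\kappa$. Then the comparator is exact at stage $t$, with value $v_{t+1}(b)+h[z>0]$.*

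**Proof.** The two actions have robust costs $v_{t+1}(b)+\kappa z^+$ and $v_{t+1}(b)+h$. Their true costs are $v_{t+1}(b)$ and $v_{t+1}(b)+h$. The first is the unique minimizer if $z\le0$, and the second if $z>h/\kappa$. □

The target need not be exact. Whatever safety margin it carries is absent from the output.

### 3.2. Necessity of Coverage

**Theorem 1 (Necessity of Coverage).** *Let $p\in\Delta_k$ and $\eta\in(0,1)$, and let $\mathcal P\subseteq\Delta_k$ be any uncertainty set computed from a sample from $p$. There is a finite-horizon MDP with the following properties.*

1. *Its numbers of states, actions, and stages are bounded by a universal polynomial in $k$ and $\log(1/\eta)$.*
2. *Its stage costs do not depend on time, and its terminal cost is zero.*
3. *One row is $p$, with uncertainty set $\mathcal P$. Every other row is known or is a probe.*
4. *The certificate fails for every sample such that $\min_{q\in\mathcal P}\|q-p\|_1\ge\eta$.*

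The size bound is the essential point. With exponentially many stages, one could simply try every direction in a net.

**Proof.** Step (a) describes a circuit that finds a direction separating $p$ from $\mathcal P$. Step (b) embeds the circuit in (3), and Step (c) removes the time dependence from the construction.

*Step (a).* The function $\phi(g)=\sigma_{\mathcal P}(g)-p^Tg$ is convex and positively homogeneous, and $|\phi(g)|\le2\|g\|_\infty$. By the minimax theorem,

$$\min_{g\in[-1,1]^k}\phi(g)=-\min_{q\in\mathcal P}\|q-p\|_1.$$

We use the following case of Grötschel et al. (1988, Theorem 4.3.13). Given an approximate evaluation oracle for a convex function, a deterministic algorithm finds a rational point whose value exceeds the minimum over $[-1+\zeta,1-\zeta]^k$ by at most $\zeta$. Its running time is polynomial in $k$ and the encoding length of $\zeta$.

Take $\zeta$ to be a power of two in $(\eta/8,\eta/4]$. For every sample in property 4, the output $g$ satisfies $\phi(g)<0$. Each evaluation of $\phi$ can be done by bisection, using questions of the form "is $\phi(g')>\tau$?" By homogeneity, we may take $g'$, $\tau$, and the output to be integral. They are then affine functions of their binary digits. Moreover,

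$$\phi(g')-\tau=\sigma_{\mathcal P}\big(g'-(p^Tg'+\tau)\mathbf 1\big).$$

Unroll the algorithm into a layered Boolean circuit with at most one question per layer. This gives bit vectors $x^0=0,x^1,\dots,x^R\in\{0,1\}^W$, with $R$ and $W$ polynomially bounded. Each bit of $x^{l+1}$ equals $[z>0]$, where $z$ has one of two forms:

- an affine function of $x^l$;
- for at most one bit per layer, $\sigma_{\mathcal P}(u)$, with $u$ an affine vector function of $x^l$.

The output $g$ is an affine function of $x^R$. None of the coefficients depends on the sample.

*Step (b).* Create an initial state $r$ with one action, of cost zero, whose row is $p$. Call its $k$ successors *items*. For now, we prescribe which action the items take at each stage.

We build the MDP backward in time. Layer $l$ is represented at stage $3+4(R-l)$ by $W+1$ exact states: a reference state of value $\beta$, and bit states of values $\beta+sx_j^l$. The offset $\beta$ may depend on the sample, but the scale $s>0$ does not. For layer zero, use absorbing states of cost zero and $s=1$.

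Suppose that layer $l$ has been built. For each required affine function $A(x)=A_0+\sum_jA_jx_j$, add a state with cost $s\theta A_0$ and a known row. This row leads to bit state $j$ with probability $1/(2W)+\theta A_j$, and to the reference state otherwise. Choose a single $\theta>0$ small enough that all these rows are probability vectors. The new state is exact, with value

$$\beta'+s\theta A(x^l),\qquad\text{where }\ \beta'=\beta+\frac{s}{2W}\sum_jx_j^l.$$

The state for $A=0$ is the new reference.

One stage earlier, let item $j$ move at no cost to the state representing $u_j$. One stage before that, $r$ has value $\beta'+s\theta\sigma_{\mathcal P}(u)$. Carry the other values, including the reference, through these two stages by free deterministic moves. Every required $z$ is now represented by a state of value $\beta'+s\theta z$.

For each $z$, add a comparator with that state as target and the reference as base. Also add a copy of the reference. There are finitely many samples, so we can choose $h>0$ smaller than every positive value that any $\kappa s\theta z$ can take. By Lemma 1, we have built layer $l+1$, with offset $\beta'$ and scale $h$.

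After layer $R$, represent the coordinates of $g$ in the same way at stage 2, and let the items move to them at stage 1. The items are then exact, so

$$w_0(r)-v_0(r)=s\theta\big(p^Tg-\sigma_{\mathcal P}(g)\big)>0.$$

*Step (c).* Only the items behave differently at different stages. Give each item one action $a_t$ for each stage $t=1,5,\dots,4R+1$ at which it is used, and set $N=4R+4$. Make $a_t$ a probe whose base is the intended successor and whose target is the first state of a new deterministic path of length $N$.

The values of that target are partial sums of the costs along the path. We can therefore choose time-independent costs for which its value is $-K$ at stage $t+1$ and $K$ at every other stage before $N$.

Let $B$ be $N$ times the largest absolute cost off these paths, and take $K>2B/\kappa$. By (5), a probe is worth at least as much as its base, so all values off the paths are at least $-B$. Now argue by backward induction. At stage $t$, action $a_t$ has the value of its base, which is as in Step (b) and is at most $B$. Every other action has value at least $-B+\kappa K>B$. The items thus take the prescribed actions, and the values and exactness in Step (b) are unchanged. □

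Under a robust policy, the true system uses the row $p$ only once, at stage zero. The failure is therefore not an accumulation of estimation errors along the trajectory. It comes from transitions that the recursion considers and the system never makes.

**Remark 1.** A failure that holds for every robust policy survives small perturbations of the recursion. Indeed, there are finitely many samples, the values vary continuously, and every minimizer of a slightly perturbed recursion is a minimizer of the original one. For example, Theorem 1 remains true with a discount factor sufficiently close to one.

## 4. Infinite-Horizon Problem

Let the costs be independent of time, with discount factor $\nu\in(0,1)$. The robust value is the unique solution of

$$v(i)=\min_a\big(c(i,a)+\nu\sigma_{\mathcal P_i^a}(v)\big).\tag{6}$$

Let $w$ be the true discounted cost of any stationary policy that attains these minima.

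**Theorem 2 (Sufficiency of Directional Coverage).** *If every uncertainty set has directional coverage at level $\delta$, then $w\le v$ with probability at least $1-nm\delta$.*

The proof freezes the value of one state, as in the absorbing-state method of Agarwal et al. (2020). That method is usually combined with a net over the frozen value, a step recently revisited by Zurek and Chen (2026). Here one well-chosen value is enough.

**Proof.** Fix $(i,a)$, and condition on the samples of all other rows. For $y\in\mathbf R$, let $u(y)$ be the vector that equals $y$ at state $i$ and satisfies (6) at every other state. By contraction, it exists, is unique, and satisfies $\|u(y)-u(y')\|_\infty\le|y-y'|$. Also, $u(v(i))=v$. Define

$$F(y)=c(i,a)+\nu(p_i^a)^Tu(y)-y,\qquad\widehat F(y)=c(i,a)+\nu\sigma_{\mathcal P_i^a}(u(y))-y.$$

Both functions are continuous and decrease at rate at least $1-\nu$. Let $y^*$ be the zero of $F$. The vector $u(y^*)$ does not depend on the sample of row $(i,a)$. By (1), with probability at least $1-\delta$,

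$$\widehat F(y^*)\ge F(y^*)=0.$$

Suppose that this event occurs and that $a$ is a minimizer at $i$. Then $\widehat F(v(i))=0$, so $v(i)\ge y^*$. It follows that $F(v(i))\le0$, that is,

$$v(i)\ge c(i,a)+\nu(p_i^a)^Tv.$$

With probability at least $1-nm\delta$, this holds for all minimizing pairs. Iterating the inequality under the robust policy gives $v\ge w$. □

## 5. Likelihood Models

### 5.1. The Discounted Radius

Ming et al. (2026, Corollary 4.5) prove the following. If $\widehat Q$ is the empirical law of $M$ independent variables in $[0,1]$ with mean $\mu$, then

$$\mathbf{Prob}\Big\{M\inf_QD(\widehat Q\|Q)\ge\rho\Big\}\le e^{-\rho},\tag{7}$$

where the infimum is over laws on $[0,1]$ with mean at most $\mu$.

Given $g$ that is not constant on $\mathcal S$, rescale $-g$ affinely so that its minimum on $\mathcal S$ is zero and its maximum is one. In (7), any mass that $Q$ puts on unobserved values can be moved to zero. Mass on an observed value can be split among the corresponding states in proportion to $f$. The infimum may thus be taken over distributions on $\mathcal S$. Hence the set (2) has directional coverage at level $e^{-\rho}$, and Theorem 2 gives the following.

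**Corollary 1.** *In the discounted problem, likelihood sets of radius $\rho=\log(nm/\alpha)$ give $w\le v$ with probability at least $1-\alpha$, for all sample sizes and discount factors.*

### 5.2. An Exact Converse

For likelihood sets, the separating direction is explicit and no circuit is needed.

**Theorem 3 (Exact Converse).** *Let $p\in\Delta_k$ with $p>0$, and let $M\ge1$ and $\rho>0$. There is an MDP with $k+2$ states, at most two actions per state, and horizon $3kM+1$, in which every row has an unrestricted likelihood set of radius $\rho$. One row is $p$, estimated from $M$ observations, and all other rows are deterministic. Its certificate fails if and only if $MD(f\|p)>\rho$.*

**Proof.** The states are the initial state $r$, with row $p$ and set $\mathcal P$, the $k$ items, and an absorbing state $o$ of cost zero. An item can *wait*, remaining where it is, or *stop*, moving to $o$. The terminal cost is zero. At first, we treat the waiting rows and the row of $o$ as known. Each stopping row is estimated from $M$ observations. Since $v(o)=0$, its support function is $\kappa\max_iv(i)$, where $\kappa=1-e^{-\rho/M}$.

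Let $M_j=Mf_j$. If $M_j=l$, then $\min_{q\in\mathcal P}q_j$ equals

$$\lambda_l=\min\big\{x\in[0,1]:MD\big((l/M,1-l/M)\,\|\,(x,1-x)\big)\le\rho\big\}.$$

We have $0=\lambda_0<\lambda_1<\dots<\lambda_M$. Put $\theta_l=(\lambda_{l-1}+\lambda_l)/2$ and $d=\min_l(\lambda_l-\lambda_{l-1})/2$. Choose $h>0$ so that $\bar h=h/\min_jp_j$ is less than $\kappa d/2$.

Divide stages $1,\dots,3kM$ into blocks of three, one for each pair $(j,l)$ with $1\le j\le k$ and $1\le l\le M$. By default, stopping costs one and every other action costs zero. In the block $\{t,t+1,t+2\}$ of $(j,l)$, the exceptions are as follows.

| Stage | Cost at item $j$ | Cost at $r$ |
|---|---|---|
| $t+2$ | waiting costs $-1$ | $0$ |
| $t+1$ | waiting costs $+1$ | $\theta_l$ |
| $t$ | stopping costs $-hl/(Mp_j)$ | $-1$ |

We claim that at each block boundary $v(r)\le0$, and every item is exact with value in $[-\bar h,0]$. This holds at stage $N$. Suppose that it holds at stage $t+3$.

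All items wait at stages $t+2$ and $t+1$, and the two waiting costs cancel. The vector $v_{t+2}$ is at most $-e_j$, and is within $\bar h$ of $-e_j$ except possibly at $r$. Since $r$ is never observed, any mass on it can be moved to $o$ without leaving $\mathcal P$. Therefore

$$\theta_l-\lambda_{M_j}-\bar h\le v_{t+1}(r)\le\theta_l-\lambda_{M_j}.$$

If $M_j\ge l$, then $\max_iv_{t+1}(i)=0$. Stopping at item $j$ at stage $t$ then has robust and true cost both equal to $-hl/(Mp_j)$. If $M_j<l$, then $v_{t+1}(r)\ge d/2$. Stopping then has robust cost at least $-\bar h+\kappa d/2>0$, and the item waits. In both cases, $v_t(r)\le-1+\theta_l\le0$. This proves the claim.

Taking the minimum over the blocks, we find that item $j$ is exact at stage 1, with value $-hf_j/p_j$. Hence

$$w_0(r)=-h,\qquad v_0(r)=-h\min_{q\in\mathcal P}\sum_jq_jf_j/p_j.$$

By Jensen's inequality, $\log\sum_jf_jq_j/p_j\ge D(f\|p)-D(f\|q)$. If $MD(f\|p)>\rho$, the right side is positive for every $q\in\mathcal P$, and the certificate fails.

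Finally, replace the known rows by unrestricted likelihood sets based on sufficiently many observations. By Remark 1, the failure persists. If $MD(f\|p)\le\rho$, every set contains its row, and the certificate holds. □

### 5.3. Dependence on the Horizon

We now ask how long the horizon must be for overfitting to occur, and how much is gained by tolerating a small shortfall.

**Theorem 4 (Required Radius).** *Let all stage and terminal costs lie in $[0,1]$, and let all uncertainty sets be likelihood sets of radius $\rho$.*

*(i) The shortfall is at most $\epsilon\in[0,1]$ with probability at least $1-\alpha$ if*

$$\rho\ge2\log(nm/\alpha)+\min\{2n,\ N\log(3N^2/\epsilon)\}.$$

*(ii) There is a universal constant $c>0$ such that the following holds. If $0\le\epsilon\le N^{-4}$ and*

$$1\le\rho\le c\min\{n,\ N\log_2(1/\epsilon),\ N^2\},$$

*then some MDP with $n$ states, at most two actions per state, and horizon $N$ has shortfall greater than $\epsilon$ with probability at least $1/2$. In this MDP, every row is estimated on a declared support from the same number of observations.*

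Here $\log(1/0)=\infty$. For $\alpha<1/2$, the two parts match, up to a constant factor and the term $2\log(nm/\alpha)$, in two regimes:

- For $2^{-N}\le\epsilon\le N^{-4}$, the required radius has order $\min\{n,N\log(1/\epsilon)\}$.
- For $\epsilon=0$ and $N\ge\sqrt n$, it has order $n$.

**Proof.** Part (ii) is proved in Appendix A. For part (i), we treat the two terms of the minimum in turn.

Agrawal (2020) proves that $\mathbf E\,e^{sMD(f\|p)}\le(1-s)^{-(n-1)}$ for $0\le s<1$. Taking $s=1/2$ gives $\mathbf{Prob}\{p\notin\mathcal P\}\le2^{n-1}e^{-\rho/2}$. A union bound over the rows handles the first term.

For the second term, fix $(i,a)$ and condition on the other samples. For $y\in[0,N]^N$, let $u_t(y)$ solve (3) with $y_t$ substituted for the support function of row $(i,a)$ at stage $t$. These maps are nonexpansive in the supremum norm and do not depend on the sample of that row. They reproduce $v$ when $y_t=\sigma_{\mathcal P_i^a}(v_{t+1})$ for all $t$.

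Place on each coordinate a grid of spacing $\epsilon/N$, with at most $3N^2/\epsilon$ points. Each $u_{t+1}$ depends on at most $N-1$ coordinates, so the grid produces at most $(3N^2/\epsilon)^N$ vectors over all stages. Apply directional coverage to each of them. Every $v_{t+1}$ lies within $\epsilon/(2N)$ of one of these vectors. Thus (4) holds for this row, except with probability $(3N^2/\epsilon)^Ne^{-\rho}$. A union bound over the rows completes the proof. □

## 6. Example: A Row with One Thousand Successors

Let $p$ be uniform on $k=1{,}000$ items, and take $M=367$ and $\alpha=0.05$. The MDP of Theorem 3 has $n=1{,}002$, $m=2$, and $N=1{,}101{,}001$.

By Corollary 1, a radius of $10.6$ certifies every discounted problem with these numbers of states and actions. A union bound over states, actions, and stages would suggest $\log(nmN/\alpha)\approx24.5$ for the finite-horizon problem. However, every sample satisfies $MD(f\|p)\ge M\log(k/M)>367$. For each radius up to $367$, Theorem 3 therefore gives an instance whose certificate fails with probability one.

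The shortfall in this example is small, but it can be made to accumulate. Give each state a further action, a known move to $r$. Use large costs to make that action compulsory after each period of $N$ stages and unavailable otherwise. The value function is then constant across states at the end of each period, so the recursion repeats. Over $J$ periods the shortfall is multiplied by $J$, while the costs remain bounded independently of $J$.

## 7. Concluding Remarks

Nilim and El Ghaoui use confidence regions for both horizons. Our results show that this choice is necessary in the worst case for their finite-horizon recursion. For the discounted recursion, an exponentially smaller likelihood radius suffices. The proofs explain the difference: in the discounted equation, a row affects the rest of the problem through one number. In the finite-horizon recursion it does so through $N$ numbers, which can reveal enough of the sample to overfit it.

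The lower bounds use specially designed MDPs and do not say how often overfitting occurs in applications. Two quantitative questions remain open. For $\epsilon=0$ and $N$ much smaller than $\sqrt n$, our bounds leave a gap between $N^2$ and $n$. We also do not know whether Theorem 4(ii) holds with unrestricted supports, as Theorem 3 does.

## Appendix A. Proof of Theorem 4(ii)

We encode $L$ counts in the digits of each of $G$ numbers, and decode these numbers in parallel. This reveals order $GL$ bits about the sample in order $G+L$ stages.

Let $M=\lceil\rho\rceil$, $\gamma=e^{-\rho/M}$, and $\kappa=1-\gamma$. Since $\rho\ge1$, we have $e^{-1}\le\gamma\le e^{-1/2}$. Hence $\kappa>1/3$ and $\gamma\kappa^2\ge1/16$. Let $G$ and $L$ be positive integers, chosen in Step (e), with $k=GL\ge512M$. Put

$$\eta=2^{-5L-5}/M,\qquad h=\eta^2/3.$$

The row $p$ of the initial state $r$ is uniform on items $(\ell,d)$, where $1\le\ell\le G$ and $1\le d\le L$. Its declared support also contains one state $*$ of true probability zero. Every other row is a probe or has a single declared successor. State $o$ is absorbing, and all unspecified costs are zero. Until Step (e), we allow actions to be forbidden at given stages.

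Let $M_{\ell,d}$ be the count of item $(\ell,d)$, and set $y_\ell=\sum_dM_{\ell,d}2^{-d}$.

*Step (a): Reading the counts.* Let $\omega$ be a vector on the items whose entries differ by at most $1/2$. Then

$$\min_{q\in\mathcal P}\sum_{j\ne *}q_je^{\omega_j}=\gamma e^{f^T\omega}.\tag{8}$$

Indeed, Jensen's inequality bounds the sum below by $\exp(f^T\omega-D(f\|q))$. Equality in (8) holds at $q_j=\gamma f_je^{f^T\omega-\omega_j}$. These masses sum to at most one, and the remainder is placed on $*$.

For each $\ell$ and each sign, create a waiting state that must loop until its own designated stage and then move to $r$. On leaving $r$, the system reaches an item $j$, which pays $\gamma-e^{\omega_j}$, or the state $*$, which pays $\gamma$. It then moves to $o$. Here $\omega_{(\ell,d)}=\mp\eta2^{-d}$, and $\omega$ is zero outside group $\ell$.

By (8), the waiting state has value $\gamma(1-e^{\mp\eta y_\ell/M})$. This is within $\eta^2$ of $\pm s_0y_\ell$, where $s_0=\gamma\eta/M$. The $2G$ designated stages are distinct. They come after the $O(L)$ stages needed to traverse the acyclic network constructed next, so its values do not depend on the time of arrival.

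*Step (b): Folding.* For now, suppose that the waiting states have values exactly $\pm s_0y_\ell$. Say that a pair of states *carries $x$ at scale $s$* if their values are $sx$ and $-sx$. Exchanging the two states negates $x$, and deterministic moves with costs add constants to it.

Given states of values $u,u'\in[-1,1]$, we can produce the value $\mu(u,u')=\gamma u+\kappa u'$. To do so, use a probe of cost $-2\kappa$ whose base has value $u$ and whose target has value $u'+2$. A probe with base $o$ produces $P(u)=\kappa u^+$, and a choice between two actions produces a minimum. Now

$$\mu\big(\mu(0,P(u)),\ \mu(P(-u),0)\big)=\gamma\kappa^2|u|,$$

$$\mu\big(\mu(0,\mu(0,\min\{u,-u\})),\ 0\big)=-\gamma\kappa^2|u|.$$

Thus a bounded number of states converts $x$ at scale $s$ into $|x|$ at scale $\gamma\kappa^2s$.

For each group, use this operation to compute

$$x_0=y_\ell,\qquad x_d=2^{-d}-|x_{d-1}-2^{-d}|,\qquad d=1,\dots,L.$$

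All scales lie between $16^{-L}s_0$ and $s_0$, and all arguments of $\mu$ lie in $[-1,1]$. If $y_\ell\le1$, then $x_d$ is the distance from $y_\ell$ to $2^{1-d}\mathbf Z$. If $y_\ell>1$, then $x_d=1-y_\ell<0$ for every $d\ge1$.

*Step (c): Marking items.* Let $S$ be the set of items $(\ell,d)$ for which $x_d\ge2^{-d-1}$ in group $\ell$. Since $x_d\in2^{-L}\mathbf Z$, the number

$$z=2^{-d-1}-x_d-2^{-L-2}$$

satisfies $|z|\ge2^{-L-2}$, and it is negative exactly on $S$. The state representing $z$ has a value of magnitude at least $s_02^{-5L-2}\ge2\eta^2$.

Now restore the errors from Step (a). The recursion is nonexpansive, so this value changes by at most $\eta^2$. It keeps its sign and has magnitude at least $\eta^2>h/\kappa$.

At stage 1, let each item be a comparator with base $o$, cost $h$, and this state as target. Its probe is forbidden at other stages. State $*$ pays $h$ at stage 1. By Lemma 1, the items are exact at stage 1, with value zero on $S$ and $h$ elsewhere. Hence

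$$w_0(r)-v_0(r)=h\Big(\min_{q\in\mathcal P}q(S)-p(S)\Big).\tag{9}$$

*Step (d): Probability of failure.* Let $R_{\ell,d}=\sum_{d'\ge d}M_{\ell,d'}2^{d-d'}$, whose mean is at most $2M/k$. Since $x_d\le2^{-d}R_{\ell,d}$, membership in $S$ requires $R_{\ell,d}\ge1/2$. Markov's inequality gives $\mathbf E\,p(S)\le4M/k$.

Next, condition on one observation falling at $(\ell,d)$. Let $y'$ and $R'$ be the contributions of the other observations to $y_\ell$ and $R_{\ell,d}$. If both are at most $1/2$, then $y_\ell\le1$ and $x_d=2^{-d}(1-R')$, so the item is in $S$. Their means are at most $M/k$ and $2M/k$. Hence $\mathbf E(1-f(S))\le6M/k$.

By Markov's inequality again, $p(S)\le1/60$ and $f(S)\ge1/2$, except with probability at most $252M/k<1/2$. On this event, every $q\in\mathcal P$ satisfies

$$1\ge D(f\|q)\ge\tfrac12\log(1/q(S))-\log2.$$

Thus $q(S)\ge(2e)^{-2}>1/30$, and the shortfall (9) is at least $h/60$.

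*Step (e): Parameters.* For a universal constant $C$, the construction uses at most $Ck$ states and $C(G+L)$ stages. Its costs lie in $[-2,2]$. If it fits within $n$ states and $N$ stages, pad it with unreachable states and with final stages spent at $o$.

Give each forbidden action the cost $5N$, so that it is never a minimizer. Then add 2 to all stage costs and divide by $7N$. The costs now lie in $[0,1]$, and with probability at least $1/2$ the shortfall is at least

$$\frac{h}{420N}\ge\frac{2^{-10L-21}}{M^2N}.\tag{10}$$

Let $\Lambda=\min\{N,\log_2(1/\epsilon)\}$ and $c_1=\min\{1/50,1/(2C)\}$. The hypothesis implies $N^2\ge1/c$. For small $c$, it follows that $\Lambda\ge4\log_2N$, and that $N$ and $\Lambda$ exceed any required constant. Choose

$$L=\min\{\lfloor c_1\Lambda\rfloor,M\},\qquad G=\lceil512M/L\rceil.$$

Then $512M\le k\le513M\le1026cn$. Also, $L\le c_1N$ and $G\le513+2048cN/c_1$. The construction therefore fits when $c$ is small enough.

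Finally, $M\le N\Lambda$, so $M^2N\le2^{3\Lambda/4}\Lambda^2$. The bound (10) is thus at least $2^{-0.95\Lambda-21}/\Lambda^2$. For large $\Lambda$, this exceeds $2^{-\Lambda}\ge\epsilon$. □
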